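# Sharp Exponents for the Lipschitz Margin of Backstepping Feedback in Nonlinear Parabolic–Elliptic PDE Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, at exponential scale, how much nonlinearity and coupling the backstepping feedback with large gain $c$ tolerates in a one-dimensional parabolic–elliptic system. Fix the linear reaction coefficient, a nonresonant elliptic operator and $\delta>0$. For large $c$, global exponential stability holds if the parabolic nonlinearity acts pointwise with Lipschitz constant at most $e^{-(\theta_0+\delta)\sqrt c}$, where $\theta_0=0.1422\ldots$, and the coupling is at most $e^{-(1+\delta)\sqrt c}$. Neither exponent can be lowered for this feedback. Moreover, when the coupling is linear and this small, every nonzero bounded odd Lipschitz nonlinearity, with amplitude between $e^{-(\theta_0-\delta)\sqrt c}$ and $o(c)$, produces arbitrarily many periodic orbits as $c\to\infty$.

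## I. Introduction

Diffusion equations coupled to elliptic equations model chemotaxis and battery dynamics; see [2] and its references. Fenza, Labbadi and Ouzahra [1], extending the linear theory of Alalabi and Morris [2], consider on $0<x<1$ the system

$$u_t=u_{xx}-\rho u+f_1(u)+\alpha v+f_2(v),\tag{1}$$
$$0=v_{xx}-\gamma v+\beta u+f_3(u),\tag{2}$$
$$u_x(0,t)=v_x(0,t)=v_x(1,t)=0,\qquad u_x(1,t)=\omega(t).\tag{3}$$

The parameters are real, $f_i(0)=0$, and $f_i$ has Lipschitz constant $M_i$. The input is the backstepping law for the heat equation [3], [4]:

$$\omega=k(1,1)u(1,t)+\int_0^1k_x(1,y)u(y,t)\,dy,\qquad k(x,y)=-cx\,\frac{I_1(\sqrt{c(x^2-y^2)})}{\sqrt{c(x^2-y^2)}}.\tag{4}$$

Here $I_j$ is the modified Bessel function and $c>0$ is the gain, called $c_1$ in [1]. The stability condition of [1] is

$$\big(M_1+(|\alpha|+M_2)(|\beta|+M_3)\big)(1+N_c)^2<c+\rho,\tag{5}$$

where $N_c$ bounds the $L^2$ norms of $k$ and of the inverse kernel. Since $\|k\|_{L^2}=e^{(1+o(1))\sqrt c}$, for fixed $\rho$ this admits perturbations of size at most $e^{-(2+o(1))\sqrt c}$. Estimating the two kernels separately, as in [2], gives $e^{-(1+o(1))\sqrt c}$. We determine how far these conditions can be improved for the law (4).

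Our first result is an explicit stability condition that treats a pointwise $f_1$ and the coupling differently. For fixed $\rho$, it lowers the exponent for $f_1$ from $1$ to $\theta_0=0.1422\ldots$ and has exponent $1$ for the coupling.

Our second result is that both exponents are optimal, and that no specially designed nonlinearity is needed to reach the first. If the coupling is linear and below its threshold, every nonzero bounded odd Lipschitz function has the same critical exponent. For example, the uncoupled plant $u_t=u_{xx}-u-\tanh u$ is globally exponentially stable with $\omega=0$. Under (4) it has periodic orbits for every sufficiently large gain.

The closest limitation theorem that we know is due to Karafyllis and Krstic [5]. They show that linear boundary feedback cannot assign arbitrarily small gains from distributed disturbances, which limits small-gain designs. That does not decide whether a given pointwise nonlinearity destroys stability. Sufficient conditions for modal controllers appear in [6], and a region of attraction for a backstepping observer is studied in [7]. Periodic orbits that coexist with stable linear comparison systems are familiar from counterexamples to Kalman's conjecture [8]. We construct ours by harmonic balance, whose rigorous topological justification goes back at least to Bergen and Franks [9].

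## II. Main results

Let $\|\cdot\|$ be the norm of $L^2(0,1)$ and $\Delta_N$ the Neumann Laplacian. Throughout, $\gamma\notin\{-n^2\pi^2:n\ge0\}$ is fixed. Then $G=(\gamma-\Delta_N)^{-1}$ has a bounded integral kernel. Put

$$K(y)=-k_x(1,y),\qquad Bu=u'(1)+\frac c2u(1)+\int_0^1K(y)u(y)\,dy,$$

and let $\mathcal Au=u''$ on $\{u\in H^2(0,1):u'(0)=0,\ Bu=0\}$. The closed loop (1)–(4) is

$$\dot u=(\mathcal A-\rho)u+f_1(u)+\alpha v+f_2(v),\qquad v=G(\beta u+f_3(u)).\tag{6}$$

**Assumption 1.** The map $f_1$ acts pointwise through a Lipschitz function on $\mathbb R$. The maps $f_2,f_3$ are Lipschitz on $L^2(0,1)$. All three vanish at zero.

By Lemma 1 in the Appendix, $\mathcal A$ generates a $C_0$-semigroup. The other terms in (6) are globally Lipschitz, so each $u_0\in L^2(0,1)$ gives a unique global mild solution [10, Ch. 6, Thm. 1.2].

For real $r$ and $\tau$, take square roots with nonnegative real part and set

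$$\zeta=\sqrt{-r+i\tau},\qquad \mu=\sqrt{1-r+i\tau},\qquad p=\operatorname{Re}\zeta.$$

The critical exponent is

$$\theta(r)=\sup_{\tau\ge0}\Theta(\tau),\qquad \Theta(\tau)=\sqrt{1+p^2}-\operatorname{Re}\mu .$$

By Lemma 2, $\theta$ is continuous and positive, and $\theta(1)=1$. If $a_0$ is the real root of $2a^3=2a^2+1$, then

$$\theta_0:=\theta(0)=\frac{1+a_0}{\sqrt{2a_0}}-\sqrt{1+\frac{a_0}2}=0.1422\ldots\tag{7}$$

### A. Stability of (1)–(4)

Measure the coupling by $\kappa=(|\alpha|+M_2)(|\beta|+M_3)\|G\|$.

**Theorem 1.** *Let Assumption 1 hold. Let $\lambda>0$ satisfy $c+\rho-\lambda\ge1$, and put $r=(\lambda-\rho)/c$. If*

$$(c+4)^2\Big(M_1e^{\theta(r)\sqrt c}+\kappa e^{\sqrt c}\Big)<1,\tag{8}$$

*then every solution of (6) satisfies $\|u(t)\|+\|v(t)\|\le Ce^{-\lambda t}\|u_0\|$, with $C$ independent of $t$ and $u_0$.*

### B. Loss of global stability for (1)–(4)

**Assumption 2.** We have $f_1=\varepsilon g$ and $f_2=f_3=0$, where $g:\mathbb R\to\mathbb R$ is fixed, odd, bounded, Lipschitz and not identically zero. The parameters $\rho,\varepsilon,\alpha,\beta$ may vary along a sequence of gains $c\to\infty$. We require that $\varepsilon\ne0$, that $\varepsilon=o(c)$, that $\alpha\beta$ is bounded, and that

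$$-\frac\rho c\to r\in[0,1],\qquad -\frac{\log|\varepsilon|}{\sqrt c}\to\eta\in[0,\infty],\qquad -\frac{\log|\alpha\beta|}{\sqrt c}\to\chi\in[0,\infty].$$

A fixed uncoupled plant has $r=\eta=0$ and $\chi=\infty$. Admissible functions $g$ include $\sin$, $\tanh$, $\arctan$ and saturation, and $\varepsilon$ may have either sign.

**Theorem 2.** *Let Assumption 2 hold with $\eta<\theta(r)$ and $\chi>1$, and let $J\in\mathbb N$. For all large $c$, system (6) has $J$ nonconstant time-periodic solutions, no two of which are time translates.*

**Theorem 3.** *Let Assumption 2 hold. Suppose that $0<\chi<1$, or that $\chi=0$, $\gamma>0$ and $\alpha\beta<0$. For all large $c$, system (6) has exponentially growing solutions.*

Together, the three theorems give the following dichotomy.

**Corollary 1.** *Let Assumption 2 hold with $r<1$, $\chi\notin\{0,1\}$ and $\eta\ne\theta(r)$. If $\eta>\theta(r)$ and $\chi>1$, then (6) is globally exponentially stable for all large $c$. In every other case, the origin fails to be globally attractive for all large $c$.*

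For strongly unstable plants, tuning the gain cannot remove the obstruction. Let $\Gamma=\min_{0<r\le1}\theta(r)/\sqrt r>0$.

**Corollary 2.** *Let $\alpha=0$, $f_2=f_3=0$ and $f_1=\pm e^{-a\sqrt{|\rho|}}g$, with $a\ge0$ fixed and $g$ as in Assumption 2. For all sufficiently negative $\rho$:*

1. *if $a>\Gamma$, some gain makes (6) globally exponentially stable;*
2. *if $a<\Gamma$, no gain $c>0$ makes the origin globally attractive.*

A numerical evaluation, which the proofs do not use, gives $\Gamma\approx0.349$, attained at $c\approx3.08|\rho|$.

**Remark 1.** The operator $\alpha\beta G$ is itself a Lipschitz map on $L^2(0,1)$. Theorem 3 therefore shows that Theorem 1 needs $f_1$ to act pointwise.

**Remark 2.** The formula for $N_c$ printed in [1, Lemma 3] has the argument $\sqrt{2/c}$ where [2] has $\sqrt{c/2}$. As printed, it tends to $1$, so (5) would hold for every plant at large gain. Theorem 2 shows that [1, Thm. 5] is false under that reading.

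### C. Output feedback control laws

The observer in [1] is a copy of the plant with an injection proportional to $u(1,t)-\hat u(1,t)$, and (4) is evaluated on $\hat u$. Every solution of (6) gives a solution of that loop with $(\hat u,\hat v)=(u,v)$. Theorems 2 and 3 thus apply to it for any injection gains. In particular, [1, Thm. 7] requires a restriction on the parameters.

## III. Proof of the main results

We write $\nu=\sqrt c$ and

$$W(y)=e^{\nu\sqrt{1-y^2}},\qquad q(y)=\frac y{\sqrt{1-y^2}},\qquad \Phi(s)=\sqrt s\sinh\sqrt s,$$
$$S(y,\tau)=\sqrt{1-y^2}+y\zeta-\mu,\qquad E=\operatorname{Re}S.$$

We also use the Neumann Green function of $c\zeta^2-\partial_x^2$ on the half-line,

$$F_\zeta(x,y)=\frac{e^{-\nu\zeta|x-y|}+e^{-\nu\zeta(x+y)}}{2\nu\zeta}.$$

It satisfies

$$\max\{\nu|\zeta||F_\zeta|,\ |\partial_xF_\zeta|\}\le e^{-\nu p|x-y|}.\tag{9}$$

### A. Proof of Theorem 1

Put $d=f_1(u)+\alpha v+f_2(v)$. Since $f_1$ acts pointwise and $W\le e^\nu$,

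$$\|Wd\|\le M_1\|Wu\|+\kappa e^\nu\|u\|.\tag{10}$$

The mild solution satisfies

$$e^{\lambda t}u(t)=e^{t(\mathcal A+cr)}u_0+\int_0^te^{(t-s)(\mathcal A+cr)}e^{\lambda s}d(s)\,ds.\tag{11}$$

By Lemma 1, this semigroup decays at rate $c(1-r)\ge1$. Its Fourier transform at frequency $c\tau$ is $(c\zeta^2-\mathcal A)^{-1}$.

Fix $t_0>0$ and write $\|u\|_*^2=\int_0^{t_0}e^{2\lambda t}\|u(t)\|^2dt$. Replacing $d$ by zero after $t_0$ does not affect (11) on $[0,t_0]$. Plancherel's theorem and Lemma 3 then give

$$\|u\|_*\le C\|u_0\|+(c+4)^2\|Wd\|_*,$$
$$\|Wu\|_*\le C\|u_0\|+(c+4)^2e^{\nu\theta(r)}\|Wd\|_*.$$

By (8) and (10), $\|d\|_*\le\|Wd\|_*\le C\|u_0\|$, with $C$ independent of $t_0$. The Cauchy–Schwarz inequality in (11) yields $e^{\lambda t}\|u(t)\|\le C\|u_0\|$. The bound on $v$ follows from (6). ∎

### B. Proof of Theorem 2

We seek a solution that resembles $\operatorname{Re}e^{\nu\zeta(x-b)+ic\tau t}$ near an interior point $b$. To the left of $b$ the solution is small. To the right, $g(u)$ is bounded and $K$ decays rapidly. The feedback therefore sees the nonlinearity mainly in a layer of width $1/\nu$ around $b$. We adjust $b$ and $\tau$ to balance the first harmonic.

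**Step 1: Choice of parameters.** Take $(b_*,\tau_*)$ from Lemma 4, with $g_1$ and $\mathcal M$ defined in (24). A star denotes a value at this point, formed with the limit $r$. Unstarred $\zeta,\mu,p,S,E$ are formed with $-\rho/c$ in place of $r$. Set

$$\Lambda=-\frac{\sqrt{2/\pi}\;\mathcal M(z_*)}{(1-b_*^2)^{5/4}\mu_*p_*(\zeta_*^2-q_*^2)}\ne0.$$

Choose $\ell\in\mathbb C$ with $\varepsilon\Lambda\nu^{-5/2}e^{\nu\ell}=1$. Then $\operatorname{Re}\ell\to\eta=\operatorname{Re}S_*$. Since $\operatorname{Im}\ell$ is free modulo $2\pi/\nu$, we can arrange $\ell\to S_*$.

For complex $w$ with $|w|\le1$, define $(b,\tau)$ by $S(b,\tau)=\ell+w/\nu$. This is possible for large $c$ by Lemma 4(iii) and the implicit function theorem. The pair is continuous in $w$ and tends uniformly to $(b_*,\tau_*)$. If $b_0$ is the value of $b$ at $w=0$, then

$$|b-b_0|\le C/\nu,\qquad \varepsilon\Lambda\nu^{-5/2}e^{\nu S(b,\tau)}=e^w.\tag{12}$$

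**Step 2: A fixed-point problem.** Let $\mathcal H$ consist of the real $L^2$ functions on $(0,1)\times\mathbb R/2\pi\mathbb Z$ with $d(x,\varphi+\pi)=-d(x,\varphi)$. Write

$$d=\sum_{n\text{ odd}}d_n(x)e^{in\varphi},\qquad [d]=\Big(\sum_n|d_n|^2\Big)^{1/2},$$

so that $[d]$ is a function of $x$.

For $n=1,3,\dots$, let $\zeta_n,\mu_n,p_n$ be the values at $n\tau$, and let $D_n=\Phi(c\mu_n^2)$. Let $R_n$ be the integral operator on $(0,1)$ with kernel $F_{\zeta_n}$. Given $(d,w)$, define $u\in\mathcal H$ by $u_{-n}=\bar u_n$ and

$$u_n=A_n\cosh(\nu\zeta_nx)+\varepsilon R_nd_n,\qquad A_1=e^{-\nu\zeta_1b},\qquad A_n=-\frac{\varepsilon BR_nd_n}{D_n}\quad(n\ge3).$$

By Lemma 1, $Bu_n=0$ for $n\ge3$, so $u_n=\varepsilon(inc\tau+\rho-\mathcal A)^{-1}d_n$. The same lemma shows that, for fixed $c$, these resolvents are compact, norm-continuous in $\tau$, and of norm $O(1/n)$. Hence $(d,w)\mapsto u$ is continuous and sends bounded sets to precompact sets.

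Define

$$\tilde d=g(u)+\frac{\alpha\beta}\varepsilon Gu,\qquad \Xi=-\frac{\varepsilon BR_1\tilde d_1}{A_1D_1}.$$

Since $g$ is odd, $\tilde d\in\mathcal H$.

Suppose that $\tilde d=d$ and $\Xi=1$. Then $Bu_1=0$ as well, so $(inc\tau+\rho-\mathcal A)u_n=\varepsilon d_n$ for every odd $n$. The Fourier series of $u$ converges in $L^2(0,1)$ uniformly in $\varphi$. Passing to the limit in the variation-of-constants formula for its partial sums shows that $u(\cdot,c\tau t)$ is a periodic mild solution of (6).

**Step 3: An invariant set.** Fix $\sigma\in(q_*,p_*)$ and $\delta>0$ with $1+\delta<\chi$. For $L\ge1$, to be chosen below, put

$$h(x)=\min\{1,e^{\nu\sigma(x-b_0)}\}+W(b_0)e^{-(1+\delta)\nu},\qquad \mathcal C=\{d\in\mathcal H:[d]\le Lh\text{ a.e.}\}.$$

The set $\mathcal C$ is closed, bounded and convex. In what follows, $C$ is independent of $c$ and $L$, and $o(\cdot)$ refers to $c\to\infty$ with $L$ fixed. All estimates are uniform in $d\in\mathcal C$ and $|w|\le1$.

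We have $h(y)\le e^{\nu\sigma|x-y|}h(x)$. Since $0<q_*<\sigma$ and $W\le e^\nu$, (12) and (23) give a fixed $\delta_0>0$ such that

$$W(x)h(x)\le CW(b)e^{-\delta_0\nu|x-b|}.\tag{13}$$

Let $Rd\in\mathcal H$ have coefficients $R_nd_n$. Since $p_n\ge p_1\to p_*>\sigma$, (9) and Minkowski's inequality give

$$[Rd]\le CL\nu^{-2}h,\qquad [\partial_xRd]\le CL\nu^{-1}h.\tag{14}$$

Combining this with (13) and (21), we get

$$\Big(\sum_n|BR_nd_n|^2\Big)^{1/2}\le CL\nu^2W(b).\tag{15}$$

For large $c$, $|D_n|\ge e^{\nu\operatorname{Re}\mu_n}\ge e^{\nu p_n}$ for all $n$. Thus, for $n\ge3$,

$$|A_n\cosh(\nu\zeta_nx)|\le CL|\varepsilon|\nu^2e^{\nu(E(b,n\tau)+p_n(x-b))}.$$

There is a fixed $\delta_1\in(0,(1-b_*)/2)$ such that, for large $c$,

$$E(b,n\tau)+\delta_1p_n\le\eta-\delta_1\sqrt n\qquad(n\ge3).$$

For large $n$, this follows from $E(b,n\tau)\le1-(1-b)p_n$ and $p_n\asymp\sqrt n$. For the finitely many other $n$, it follows from Lemma 4(ii) by continuity.

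For $x\le b+\delta_1$, we have $e^{\nu p_n(x-b)}\le Ce^{\nu\delta_1p_n}h(x)$. Since $|\varepsilon|e^{\nu\eta}=e^{o(\nu)}$, the terms $|A_n\cosh(\nu\zeta_nx)|$ with $n\ge3$ sum to $o(1)h$ on this interval. Put $U=2\operatorname{Re}(A_1\cosh(\nu\zeta_1x)e^{i\varphi})$. Using (14) and $\varepsilon=o(\nu^2)$, we obtain

$$[u-U]\le o(1)h\quad\text{on }[0,b+\delta_1],\qquad [U]\le\sqrt2e^{\nu p_1(x-b)}.\tag{16}$$

To handle the coupling, we bound $u$ on all of $[0,1]$. By (12) and $p_1\le\operatorname{Re}\mu_1$,

$$[U]\le\sqrt2\,W(b)e^{-\nu E(b,\tau)}\le C|\varepsilon|W(b).$$

For $n\ge3$, $|A_n\cosh(\nu\zeta_nx)|\le|\varepsilon BR_nd_n|$. Hence (14) and (15) give $[u]\le CL\nu^2|\varepsilon|W(b)$. The kernel of $G$ is bounded and $\chi>1+\delta$, so

$$[\varepsilon^{-1}\alpha\beta Gu]\le CL\nu^2|\alpha\beta|W(b)\le o(1)h.\tag{17}$$

Now use $|g(u)|\le\operatorname{Lip}(g)|u|$ and (16) for $x\le b$, and the boundedness of $g$ for $x\ge b$. With (17), these give $[\tilde d]\le(C_0+o(1))h$, where $C_0$ is independent of $L$. Take $L=C_0+1$. Then $\tilde d\in\mathcal C$ for large $c$.

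**Step 4: The first harmonic.** Put $x=b+\xi/\nu$. For fixed $\xi$, $U\to\operatorname{Re}e^{\zeta_*\xi+i\varphi}$. By (16) and (17),

$$\tilde d_1(x)\to\psi(\xi):=e^{i\xi\operatorname{Im}\zeta_*}g_1(e^{p_*\xi}).$$

Since $\tilde d_1$ is uniformly bounded, dominated convergence gives

$$\nu^2(R_1\tilde d_1)(x)\to\frac1{2\zeta_*}\int_{\mathbb R}e^{-\zeta_*|\xi-\xi'|}\psi(\xi')\,d\xi'.$$

Apply (14) to $\tilde d$. By (13) and (21), the boundary terms in $BR_1\tilde d_1$ and the integral over $x>b+\delta_1$ are exponentially small relative to $W(b)$. On the remaining interval, (13) and (22) show that

$$\frac{K(x)}{\nu^{3/2}W(b)}\,\nu^2|R_1\tilde d_1(x)|\le Ce^{-\delta_0|\xi|}.$$

The first factor tends to $(2\pi)^{-1/2}(1-b_*^2)^{-5/4}e^{-q_*\xi}$. Since $0<q_*<p_*$, dominated convergence and Fubini's theorem yield

$$\frac{\nu^{3/2}}{W(b)}BR_1\tilde d_1\to\frac{\int_{\mathbb R}e^{-q_*\xi}\psi(\xi)\,d\xi}{\sqrt{2\pi}(1-b_*^2)^{5/4}(\zeta_*^2-q_*^2)}.$$

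The numerator equals $\mathcal M(z_*)/p_*$. The limit holds for every choice of $(d,w)$ depending on $c$, so it is uniform. Also

$$A_1D_1=\tfrac12\nu\mu_1e^{\nu(\mu_1-b\zeta_1)}(1+o(1)).$$

By (12), we conclude that

$$\Xi=e^w(1+o(1)).\tag{18}$$

**Step 5: Existence and multiplicity.** By Step 3 and (18), the continuous compact map

$$(d,w)\mapsto\big(\tilde d,\,-\operatorname{Log}(e^{-w}\Xi)\big)$$

sends $\mathcal C\times\{|w|\le1\}$ into itself for large $c$. Schauder's theorem gives a fixed point, at which $\tilde d=d$ and $\Xi=1$. By (16), $u_1(b)\to1/2$. The solution is therefore nonconstant, with minimal period $2\pi/(c\tau)$.

Repeat the construction with $\ell+2\pi ij/\nu$ for $j=1,\dots,J$. Suppose that two indices $j\ne j'$ give time translates along a subsequence of gains. The two solutions then share $\tau$ and $|u_1|$, and their parameters satisfy $b'-b=O(1/\nu)$.

Evaluating (16) at $b'$ for both solutions gives $e^{\nu p_1(b'-b)}\to1$. Thus $\nu(S(b,\tau)-S(b',\tau))\to0$. But this quantity equals $2\pi i(j-j')+w-w'$, whose modulus is at least $2\pi-2$. This is a contradiction. ∎

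### C. Proof of Theorem 3

**Step 1: Reduction to an eigenvalue.** Suppose that $\mathcal L=\mathcal A-\rho+\alpha\beta G$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Its resolvent is compact, so there is a unit adjoint eigenvector $\phi$ for which $Y=\langle u,\phi\rangle$ satisfies

$$\dot Y=\lambda Y+\varepsilon\langle g(u),\phi\rangle .$$

Any real initial state with $|Y(0)|>|\varepsilon|\,\|g\|_\infty/\operatorname{Re}\lambda$ then gives exponential growth.

**Step 2: The characteristic equation.** For complex $m$, put

$$e_m(x)=\frac{\cosh(\sqrt{\gamma+m}\,x)}{\Phi(\gamma+m)},\qquad H(m)=Be_m=\frac{\Phi(\gamma+m+c)}{\Phi(\gamma+m)},\qquad \tilde m=-\frac{\alpha\beta}m.$$

For the values used below, the denominators are nonzero and $m\ne\tilde m$. The pair

$$v=e_m-e_{\tilde m},\qquad \beta u=-me_m+\tilde me_{\tilde m}$$

satisfies (2), $u'(0)=v'(0)=v'(1)=0$, and $u''+\alpha v=(\gamma+m+\tilde m)u$. So $\gamma+m+\tilde m-\rho$ is an eigenvalue of $\mathcal L$ if $Bu=0$, that is, if

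$$m^2H(m)=-\alpha\beta H(\tilde m).\tag{19}$$

Write $\gamma+m=cs^2$, with $s$ in a small disc around some $s_*>0$. Then $\tilde m=O(1/c)$. Since $\Phi(\gamma)\ne0$, the right side of (19) is $Q(1+o(1))$, where

$$Q=-\alpha\beta H(0),\qquad |Q|=e^{\nu(1-\chi+o(1))}.$$

Uniformly on the disc, the left side is

$$c^2s^3\sqrt{1+s^2}\;e^{\nu P(s)}(1+o(1)),\qquad P(s)=\sqrt{1+s^2}-s.\tag{20}$$

**Step 3: Unstable roots.** Let $0<\chi<1$, and choose $s_*>0$ with $P(s_*)=1-\chi$. Choose complex $\ell\to1-\chi$ with $c^2s_*^3\sqrt{1+s_*^2}\,e^{\nu\ell}=Q$. Since $P'(s_*)\ne0$, we may set $s=P^{-1}(\ell+w/\nu)$.

The quotient of the two sides of (19) is holomorphic in $w$ and tends to $e^w$ uniformly on $|w|\le1$. By Rouché's theorem, it takes the value $1$. The resulting eigenvalue is $c(s_*^2+r+o(1))$, which has positive real part.

Now let $\chi=0$, $\gamma>0$ and $\alpha\beta<0$, so that $Q>0$. By (20), the left side of (19) is smaller than the right side at $s=1$ for large $c$. For fixed $c$ and $s\to+\infty$, the left side diverges and the right side tends to $Q$. Hence there is a real root $s>1$, and its eigenvalue is positive. ∎

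### D. Proof of Corollaries 1 and 2

Corollary 1 follows from Theorems 2 and 3, Theorem 1 with $\lambda=1$, and the continuity of $\theta$.

For Corollary 2, first let $a>\Gamma$. Choose $r\in(0,1)$ with $a\sqrt r>\theta(r)$ and take $c=|\rho|/r$. Then Corollary 1 applies with $\eta=a\sqrt r$ and $\chi=\infty$.

Next let $a<\Gamma$. If $c<|\rho|$, then $\mathcal A-\rho$ has the positive eigenvalue $|\rho|-c$, and Step 1 of Section III-C gives growing solutions. Suppose that gains $c\ge|\rho|$ gave global attractivity along a sequence $\rho\to-\infty$. On a subsequence, $|\rho|/c\to r\in[0,1]$ and $\eta=a\sqrt r<\theta(r)$. This contradicts Theorem 2. ∎

## IV. Conclusions

For the backstepping law (4) at large gain, the optimal exponents are $\theta(r)$ for a pointwise Lipschitz nonlinearity and $1$ for the elliptic coupling. The first is shared by all nonzero bounded odd Lipschitz nonlinearities when the coupling is linear and below its threshold.

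These are limits of this feedback family and say nothing against other controllers. They also concern global stability only: by (16), the periodic orbits have exponentially large amplitude. We have not determined the polynomial prefactors of the thresholds, the stability of the orbits, or the smallest gain at which they appear.

## Appendix

### A. Useful results

The first lemma collects standard facts about the backstepping kernel.

**Lemma 1.** *Let $Tu(x)=u(x)-\int_0^xk(x,y)u(y)\,dy$. Then $\mathcal A=T^{-1}(\Delta_N-c)T$, and $B\cosh(\sqrt s\,\cdot)=\Phi(s+c)$ for $s\in\mathbb C$. Moreover,*

$$0<K\le(c/2+c^2/8)W.\tag{21}$$

*As $\nu\to\infty$, uniformly on compact subsets of $[0,1)$,*

$$K(y)=(2\pi)^{-1/2}\nu^{3/2}(1-y^2)^{-5/4}W(y)(1+o(1)).\tag{22}$$

*Finally, for $x\in[0,1]$ and $y\in[0,1)$,*

$$W(x)\le W(y)e^{-\nu q(y)(x-y)}.\tag{23}$$

**Lemma 2.** *The function $p$ increases for $\tau\ge0$, and $p\le\operatorname{Re}\mu$. The maximum of $E(\cdot,\tau)$ on $[0,1]$ is $\Theta(\tau)$, attained only at $y_0=p/\sqrt{1+p^2}$. We have $\Theta(\tau)>0$ for $\tau>0$, and $\Theta(\tau)\to0$ as $\tau\to\infty$. The function $\theta$ is continuous, $\theta(1)=1$, and (7) holds.*

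**Lemma 3.** *Let $c(1-r)\ge1$, $\tau\in\mathbb R$, $d\in L^2(0,1)$ and $u=(c\zeta^2-\mathcal A)^{-1}d$. Then*

$$\|u\|\le(c+4)^2\|Wd\|,\qquad \|Wu\|\le(c+4)^2e^{\nu\theta(r)}\|Wd\|.$$

For $g$ as in Assumption 2 and $0<\operatorname{Re}z<1$, define

$$g_1(s)=\frac1{2\pi}\int_0^{2\pi}g(s\cos\varphi)\cos\varphi\,d\varphi,\qquad \mathcal M(z)=\int_0^\infty g_1(s)s^{-z-1}ds.\tag{24}$$

**Lemma 4.** *Let $g$ be as in Assumption 2, $r\in[0,1]$ and $0\le\eta<\theta(r)$. There is a point $(b,\tau)\in(0,1)\times(0,\infty)$ at which:*

- *(i) $E(b,\tau)=\eta$ and $q(b)<p$;*
- *(ii) $E(b,n\tau)<\eta$ for every $n\ge3$;*
- *(iii) the real Jacobian of $S$ is nonzero;*
- *(iv) $\mathcal M(z)\ne0$, where $z=(q(b)-i\operatorname{Im}\zeta)/p$.*

### B. Proof of lemmas

*1) Proof of Lemma 1.* The kernel is smooth and satisfies $k_{xx}-k_{yy}=ck$, $k_y(x,0)=0$ and $k(x,x)=-cx/2$ [4, Ch. 4]. The Volterra operator $T$ is thus invertible on $L^2$ and on $H^2$. It preserves $u(0)$ and $u'(0)$, and $(Tu)'(1)=Bu$.

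If $u'(0)=0$, integration by parts gives $T(u'')=(Tu)''-cTu$. This proves the similarity. It also gives $T\cosh(\sqrt s\,\cdot)=\cosh(\sqrt{s+c}\,\cdot)$, and differentiating at $1$ gives the formula for $B$.

With $X=\nu\sqrt{1-y^2}$, differentiation of (4) gives

$$K=c\,I_1(X)/X+c^2I_2(X)/X^2.$$

The power series of $I_j$ gives $0<I_j(X)/X^j\le e^X/(2^jj!)$, which proves (21). The asymptotic formula $I_j(X)\sim e^X/\sqrt{2\pi X}$ proves (22). Concavity of $\sqrt{1-y^2}$ gives (23). ∎

*2) Proof of Lemma 2.* We have

$$2p^2=|\zeta^2|-r,\qquad 2(\operatorname{Re}\mu)^2=|1+\zeta^2|+1-r.$$

So $p$ increases, and the triangle inequality gives $p^2\le(\operatorname{Re}\mu)^2\le1+p^2$. The upper bound is strict for $\tau\ne0$. The statement about the maximum follows from $E_y=p-q(y)$.

The bound $\Theta\le\sqrt{1+p^2}-p\le1$ shows that $\Theta\to0$ at infinity, locally uniformly in $r$. Hence $\theta$ is continuous. For $r=1$ we have $\Theta(0)=1$, so $\theta(1)=1$.

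For $r=0$, put $a=\sqrt{1+\tau^2}-1$. Then $\Theta=\sqrt{1+\tau/2}-\sqrt{1+a/2}$, which vanishes at $0$ and at infinity. The equation $\Theta'=0$ reduces to $\tau=a+1/a$. Together with $\tau^2=a^2+2a$, this gives $2a^3=2a^2+1$ and (7). ∎

*3) Proof of Lemma 3.* We choose a fundamental solution according to the position of the source:

$$F(x,y)=\begin{cases}F_\zeta(x,y),&p\ge q(y)+1/\nu,\\[2pt]-\mathbf 1_{x>y}\,\dfrac{\sinh(\nu\zeta(x-y))}{\nu\zeta},&\text{otherwise.}\end{cases}$$

The quotient is read as $x-y$ when $\zeta=0$.

In the first case, $|F|$ and $|F_x|$ are at most $e^{-\nu p|x-y|}$, by (9). In the second case, they vanish for $x<y$ and are at most $e^{\nu p(x-y)}$ for $x>y$. In both cases, (23) gives

$$W(x)\max\{|F|,|F_x|\}\le e\,W(y).$$

The function $u^0=\int_0^1F(\cdot,y)d(y)\,dy$ lies in $H^2$ and solves $c\zeta^2u^0-(u^0)''=d$ with $(u^0)'(0)=0$. Using (21), we obtain

$$W\max\{|u^0|,|(u^0)'|\}\le e\|Wd\|,\qquad |Bu^0|\le e(1+c+c^2/8)\|Wd\|.$$

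By Lemma 1,

$$u=u^0-\frac{Bu^0}{\Phi(c\mu^2)}\cosh(\nu\zeta x).$$

Since $\nu\operatorname{Re}\mu\ge\nu\sqrt{1-r}\ge1$, we have $|\Phi(c\mu^2)|\ge\frac25e^{\nu\operatorname{Re}\mu}$. Also $|\cosh(\nu\zeta x)|\le e^{\nu px}$. Lemma 2 and the evenness of $\Theta$ give

$$e^{\nu(px-\operatorname{Re}\mu)}\le1,\qquad W(x)e^{\nu(px-\operatorname{Re}\mu)}\le e^{\nu\theta(r)}.$$

Both estimates now follow, because $W\ge1$ and $e\big(1+\frac52(1+c+c^2/8)\big)\le(c+4)^2$. ∎

*4) Proof of Lemma 4.*

**Step 1: An arc satisfying (i) and (ii).** If $\eta>0$, put $\eta'=\eta$. If $\eta=0$, choose $\tau_0>0$ such that $E(0,\tau)<0$ for all $\tau\ge\tau_0$, and take $0<\eta'<\Theta(\tau_0)$.

Let $\tau_1=\sup\{\tau:\Theta(\tau)>\eta'\}$, which is finite and positive. In both cases $E(0,\tau_1)<\eta$. So there is a nonempty open interval $I\subset(\tau_1/3,\tau_1)$ on which

$$E(0,\tau)<\eta\le\eta'<\Theta(\tau).$$

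For $\tau\in I$, the equation $E(b,\tau)=\eta$ has a unique solution $b(\tau)\in(0,y_0)$. There $E_y=p-q(b)>0$, so $b(\tau)$ is analytic and (i) holds.

For $n\ge3$, the difference $E(y,n\tau)-E(y,\tau)$ increases with $y$. Comparing $b$ with $y_0$ and using $n\tau>\tau_1$, we get

$$E(b,n\tau)-\eta\le\Theta(n\tau)-\Theta(\tau)<0.$$

This is (ii). It remains to show that (iii) and (iv) fail for at most countably many $\tau\in I$.

**Step 2: The Jacobian.** Along the arc, the Jacobian equals $E_y\frac d{d\tau}\operatorname{Im}S(b(\tau),\tau)$. By analyticity, it suffices to show that $\operatorname{Im}S$ is not constant on the arc.

Suppose that it equals $s_0$. Then $b=(s_0+\operatorname{Im}\mu)/\operatorname{Im}\zeta$ extends analytically to all $\tau>0$, and the identity

$$(\eta+\operatorname{Re}\mu-bp)^2=1-b^2$$

persists. As $\tau\to\infty$, we have $\mu-\zeta\to0$ and $p/\operatorname{Im}\zeta\to1$, so $(b-1)p\to s_0$. The identity then gives $s_0=\eta\ge0$. It also gives $b\le1$, so $s_0\le0$.

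Thus $S=0$ on the arc. Squaring $\mu=\sqrt{1-b^2}+b\zeta$ yields $(b-\sqrt{1-b^2}\,\zeta)^2=0$. This is impossible, since $\zeta$ is not real.

**Step 3: The Mellin transform.** Since $g$ is odd and $|g(s)|\le C\min\{|s|,1\}$, Fubini's theorem gives

$$\mathcal M(z)=\frac1{2\pi}\int_0^{2\pi}|\cos\varphi|^{1+z}d\varphi\cdot\int_0^\infty g(s)s^{-z-1}ds.$$

Both factors are holomorphic in the strip $0<\operatorname{Re}z<1$, and the first is positive for real $z$. On $\operatorname{Re}z=1/2$, the second is the Fourier transform of the nonzero integrable function $e^{-\xi/2}g(e^\xi)$. Hence the zeros of $\mathcal M$ are isolated. It suffices to show that the analytic function $z(\tau)$ is not constant on $I$.

If $r>0$, this follows from $(\operatorname{Im}z)^2=1+r/p^2$. If $r=0$ and $z$ were constant, then $q(b)=sp$ for some fixed $s\in(0,1)$, and (i) would read

$$\eta=\frac{1+sp^2}{\sqrt{1+s^2p^2}}-\operatorname{Re}\sqrt{1+2ip^2}.$$

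By analyticity, this would hold for all real $p$. But the right side is $(s-s^2/2)p^2+O(p^4)$ near $p=0$, so it is not constant. ∎
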